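# Finite Population Regression Adjustment with Trimmed Residuals: Optimal Non-asymptotic Guarantees for Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes in randomized experiments often contain a few extreme values, even when the treatment moves no unit by much. Existing non-asymptotic guarantees for regression adjustment in a finite population scale with the sum of all squared residuals, so one extreme value can make them useless. We show that the $k$ largest residuals can be deleted from the average treatment effect bound of Ghadiri, Arbour, Mai, Musco and Rao (2023), if the number of covariates $d$ is replaced by $d+k^2$. Up to an absolute constant, the $\sqrt d$ largest residuals are therefore deleted for free. The result holds for arbitrary covariates and heterogeneous effects under independent assignment. Given a bound on the unit-level effects, the estimator adapts to the best $k$. A second estimator runs in polynomial time and has leading constant $1+\epsilon$, with a larger ridge penalty. We prove that the trade-off between deleted residuals and effect size is optimal for every residual profile, over all designs and estimators. For Cauchy-like residuals, the mean squared error falls from constant order to the optimal order $n^{-2/3}$.

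## 1 Introduction

Covariates can make a randomized experiment much more precise. They are used either before the experiment, by *balancing* the treatment and control groups [12], or after it, by *regression adjustment* [15, 22, 20]. Both approaches now have finite population guarantees that need no model for the outcomes. Harshaw et al. [12] gave such a guarantee for the Gram-Schmidt walk (GSW) design. Ghadiri et al. [9] gave one for regression adjustment under independent assignment, and Abadie et al. [1] sharpened it with a leave-one-out estimator (LOORA).

In these three results, the leading term is the least squares error of a linear fit. For outcomes such as revenue or medical cost, a handful of units can dominate this error. Rank-based and semiparametric estimators cope with heavy tails [17, 10, 3], but their theory assumes constant or parametric treatment effects, and their efficiency guarantees are asymptotic.

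We show that the least squares error can be replaced by the *least trimmed squares* error, in finite samples and with heterogeneous effects. We also determine what this replacement must cost.

### 1.1 Problem Statement: Finite Population ATE Estimation

Unit $i\in[n]$ has covariates $\mathbf x_i\in\mathbb R^d$, which form row $i$ of a nonzero matrix $\mathbf X$. It also has fixed potential outcomes $y_i^{(1)}$ and $y_i^{(0)}$, of which at most one can be observed. We write
$$\mathbf t=\mathbf y^{(1)}-\mathbf y^{(0)},\qquad \boldsymbol\mu=\mathbf y^{(1)}+\mathbf y^{(0)},\qquad \zeta=\max_i\|\mathbf x_i\|_2 .$$
The goal is to estimate the *average treatment effect (ATE)* $\tau=\frac1n\sum_i t_i$. Under *independent assignment*, a fair coin decides the group of each unit.

Theorem 2 of [9] gives an unbiased estimator under independent assignment, and an event $\mathcal E$ of probability at least $1-\delta$, with
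$$\mathbb E\big[(\widehat\tau-\tau)^2\mid\mathcal E\big]\le\frac{8(1+\epsilon)}{n^2}\min_{\mathbf b}\Big(\|\mathbf{Xb}-\boldsymbol\mu\|_2^2+100\log(n/\delta)\,\zeta^2\|\mathbf b\|_2^2\Big)+\frac{32d}{n^2}\|\mathbf t\|_\infty^2. \tag{1}$$
Our bounds use the norm that remains after the $k$ largest entries of a vector are deleted:
$$\operatorname{tail}_k(\mathbf a):=\min_{|S|\le k}\Big(\sum_{i\notin S}a_i^2\Big)^{1/2}.$$

### 1.2 Our Contributions

Throughout, $C$ denotes an absolute constant.

#### 1.2.1 ATE Estimation with Arbitrary Covariates

**Theorem 1** (ATE Estimation – Trimmed Residuals). *Let*
$$\mathcal L_k:=\min_{\mathbf b\in\mathbb R^d}\Big(\operatorname{tail}_k(\mathbf{Xb}-\boldsymbol\mu)^2+\log(2n)\,\zeta^2\|\mathbf b\|_2^2\Big).$$
*Algorithm 1 uses independent assignment and has the following guarantees.*

*(a) Given any integer $k\ge1$, for all potential outcomes,*
$$\mathbb E\big[(\widehat\tau-\tau)^2\big]\le\frac C{n^2}\Big(\mathcal L_k+(d+k^2)\|\mathbf t\|_\infty^2\Big).$$

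*(b) Given instead a number $T>0$, for all potential outcomes with $\|\mathbf t\|_\infty\le T$,*
$$\mathbb E\big[(\widehat\tau-\tau)^2\big]\le\frac C{n^2}\min_{k\ge1}\Big(\mathcal L_k+(d+k^2)T^2\Big).$$

With $k=\lceil\sqrt d\rceil$, the bound in (a) never exceeds a constant times (1). It is smaller by an unbounded factor when a few residuals are large. Part (a) needs no information about the outcomes or the effects.

The estimator is biased in general, and Theorem 4(c) shows that an unconditional bound of this kind forces this. The exact form of the guarantee in [9] can still be kept.

**Corollary 2.** *For any $\delta\in(0,1)$, there are an unbiased estimator and an event $\mathcal E$ of probability $1-\delta$ such that the bounds of Theorem 1 hold conditionally on $\mathcal E$.*

The corollary adds a rare correction to the estimator. It serves for comparison with (1), and we would use the uncorrected estimator in practice.

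#### 1.2.2 Efficient ATE Estimation

Algorithm 1 solves a least trimmed squares problem [18] by enumerating subsets, which takes exponential time in general. Our second estimator needs only repeated ridge regressions, and it has a nearly optimal leading constant relative to the fit it competes with.

**Theorem 3** (ATE Estimation – Polynomial Time). *Let $k\ge1$, $\epsilon\in(0,1]$ and $K=\lceil8k/\epsilon\rceil$. Let $\lambda\ge0$ be such that the $\lambda$-ridge leverage scores of any set of at most $4K$ units sum to at most $\epsilon/40$. This always holds for $\lambda=160K\zeta^2/\epsilon$. Then Algorithm 2 uses independent assignment, has absolute bias at most $13K\|\mathbf t\|_\infty/n$, and satisfies*
$$\mathbb E\big[(\widehat\tau-\tau)^2\big]\le\frac{1+\epsilon}{n^2}\min_{\mathbf b}\Big(\operatorname{tail}_k(\mathbf{Xb}-\boldsymbol\mu)^2+\lambda\|\mathbf b\|_2^2\Big)+\frac{C(d+K^2)}{\epsilon n^2}\|\mathbf t\|_\infty^2 .$$

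If the ordinary leverage scores are small enough, we can take $\lambda=0$ and the penalty vanishes. Table 1 compares the guarantees.

Table 1: Terms in the bounds on $n^2$ times the mean squared error. The LOORA row follows from the variance formula in [1] with $\lambda$ of order $\zeta^2/\epsilon$.

| Method | Assignment | Fit term | Factor on $\zeta^2\lVert\mathbf b\rVert_2^2$ | Factor on $\lVert\mathbf t\rVert_\infty^2$ |
|---|---|---|---|---|
| Ghadiri et al. [9] | independent | $8(1+\epsilon)\lVert\mathbf{Xb}-\boldsymbol\mu\rVert_2^2$ | $O(\log(n/\delta))$ | $32d$ |
| GSW [12] | balanced | $(1+\epsilon)\lVert\mathbf{Xb}-\boldsymbol\mu\rVert_2^2$ | $1+1/\epsilon$ | $0$ |
| LOORA [1] | independent | $(1+\epsilon)\lVert\mathbf{Xb}-\boldsymbol\mu\rVert_2^2$ | $O(1/\epsilon)$ | $O(d)$ |
| Theorem 1 | independent | $C\operatorname{tail}_k(\mathbf{Xb}-\boldsymbol\mu)^2$ | $O(\log n)$ | $O(d+k^2)$ |
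| Theorem 3 | independent | $(1+\epsilon)\operatorname{tail}_k(\mathbf{Xb}-\boldsymbol\mu)^2$ | $O(k/\epsilon^2)$ | $O(d/\epsilon+k^2/\epsilon^3)$ |

#### 1.2.3 Lower Bounds

For a *residual profile* $\boldsymbol\rho\in[0,\infty)^n$ and $T>0$, define
$$F(\boldsymbol\rho,T):=\min_{k\ge0}\big(\operatorname{tail}_k(\boldsymbol\rho)^2+k^2T^2\big).$$
Below, a *design* may choose units and their groups adaptively, using the outcomes seen so far.

**Theorem 4** (Lower Bounds). *Fix any $\mathbf X$, $\boldsymbol\rho$ and $T>0$.*

*(a) For every design and estimator, there are outcomes with $|\mu_i|\le\rho_i$ for all $i$ and $\|\mathbf t\|_\infty\le T$ such that*
$$\Pr\Big(n|\widehat\tau-\tau|\ge\tfrac1{40}\sqrt{F(\boldsymbol\rho,T)}\Big)\ge\tfrac13 .$$

*(b) Let $\mathbf X$ have rank $d$. For every estimator under independent assignment, there are outcomes with $\boldsymbol\mu=\mathbf{Xb}$, $\|\mathbf{Xb}\|_2^2\le100dT^2$ and $\|\mathbf t\|_\infty\le T$ such that*
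$$\Pr\Big(n|\widehat\tau-\tau|\ge\tfrac1{30}T\sqrt d\Big)\ge\tfrac1{60}.$$

*(c) For every design, every estimator that is unbiased for all outcomes, and every $M>0$, there are outcomes with $\mathbf t=\mathbf 0$ and $\operatorname{tail}_1(\boldsymbol\mu)=0$ for which the variance is at least $M^2/n^2$.*

Suppose that $\mathbf X^\top\mathbf X\succeq\log(2n)\zeta^2\mathbf I$. For orthonormal columns, this says that all leverage scores are at most $1/\log(2n)$. Consider the outcomes with $\|\mathbf t\|_\infty\le T$ and $|\mu_i-\mathbf x_i^\top\mathbf b|\le\rho_i$ for some $\mathbf b$ with $\|\mathbf{Xb}\|_2^2\le100dT^2$. By Theorems 1(b) and 4, their minimax mean squared error under independent assignment is
$$\Theta\Big(\frac{F(\boldsymbol\rho,T)+dT^2}{n^2}\Big).$$
One estimator attains this for every $\boldsymbol\rho$ without knowing $\boldsymbol\rho$. Also, a profile with $k$ huge entries and zeros elsewhere has $F=k^2T^2$, so no more than $O(\sqrt d)$ residuals can be deleted from (1) for free.

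For an example, let $\rho_i=(n/i)^{1/p}$ with fixed $0<p<2$, which mimics residuals with tail index $p$. Let $T=1$, and allow $d$ and $\log(2n)\zeta^2\|\mathbf b\|_2^2$ to be $O(n)$. The best $k$ has order $n^{2/(p+2)}$. The resulting mean squared error has order $n^{-2p/(p+2)}$, which is optimal over all designs.

The bounds of [9, 12, 1] give $n^{2/p-2}$ here, and this is not slack in their analysis. If $\mathbf x_1=\mathbf 0$, changing $\mu_1$ from $\rho_1$ to $-\rho_1$ moves each of those estimates by $2n^{1/p-1}$ without changing $\tau$. At $p=1$, the comparison is $n^{-2/3}$ against a constant.

When the noise level of each observation is known, trade-offs like $F$ are familiar from minimax linear estimation [8], and de Chaisemartin [7] studies them for bounded stratum effects. Aronow and Lopatto [2] treat unbiased estimation when each outcome lies in a known interval. Here, the sizes of the residuals, their locations and the regression vector are all unknown.

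### 1.3 Roadmap

Section 2 explains the ideas, and Section 3 collects notation and standard tools. Section 4 proves Theorem 1 and Corollary 2. Appendix A proves Theorem 3, and Appendix B proves Theorem 4.

## 2 Technical Overview

### 2.1 ATE with Arbitrary Covariates

**Clipping the Adjusted Outcomes.** As in [9], we fit on one part of the population and adjust another. We then clip the adjusted outcomes with Huber's function [13]. As in the trimmed mean of Lugosi and Mendelson [16], the clipping level comes from order statistics of held-out data. In mean estimation, the bias from clipping grows with the size of the outliers. In an experiment, both potential outcomes of a unit pass through the same monotone 1-Lipschitz function. A clipped unit therefore contributes bias at most $|t_i|/n$, however large its outcome is.

**Fitting in the Presence of Outliers.** The analysis in [9] uses a spectral approximation of $\mathbf X$ by a random subset of rows. This is not enough here, because the fit discards rows after seeing the data. A union bound over discarded sets would multiply the ridge penalty by $k$. Our main technical step, Lemma 8, shows that a random subset also preserves *trimmed* norms, with a ridge parameter of order only $\zeta^2\log n$. Row sampling for truncated losses was studied in [6], with sample sizes polynomial in $d$. Our lemma has no dependence on $d$.

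### 2.2 Efficient ATE Estimation

We apply LOORA to outcomes from which a sparse outlier vector has been subtracted. This vector is found by alternating regression and thresholding, following She and Owen [19] and Bhatia et al. [4]. Our threshold is an average of $K$ consecutive order statistics. This makes the thresholding map Lipschitz with an absolute constant, so we can control the effect of changing one assignment without splitting the sample.

## 3 Preliminaries

**Notation.** We write $a\lesssim b$ for $a\le Cb$, and $\|\cdot\|$ for the Euclidean or operator norm. A subscript set restricts a vector, or the rows of a matrix. The $j$-th largest absolute entry of $\mathbf a$ is $|\mathbf a|_{(j)}$, taken to be $0$ if $\mathbf a$ has fewer than $j$ entries. The clipping function $\psi_\theta(x)=\max\{-\theta,\min\{x,\theta\}\}$ acts entrywise on vectors. Ties are broken by a fixed rule. Directly from the definitions, for $j\ge1$,
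$$\operatorname{tail}_{j+k}(\mathbf a+\mathbf a')\le\operatorname{tail}_j(\mathbf a)+\operatorname{tail}_k(\mathbf a'),\qquad |\mathbf a+\mathbf a'|_{(k+j)}\le\frac{\operatorname{tail}_k(\mathbf a)}{\sqrt j}+\|\mathbf a'\|_\infty. \tag{2}$$

Let $\mathbf z$ be uniform on $\{-1,1\}^n$, where $z_i=1$ means treatment, and let $v_i$ be twice the observed outcome of unit $i$. With $\xi_i=z_it_i$,
$$\mathbf v=\boldsymbol\mu+\boldsymbol\xi,\qquad n\tau=\mathbf z^\top\boldsymbol\xi .$$
The Horvitz-Thompson estimator $\widehat\tau_{\rm HT}=\mathbf z^\top\mathbf v/n$ is unbiased.

**Definition 5** (Ridge leverage scores). *For $\lambda\ge0$, let $\mathbf H=\mathbf X(\mathbf X^\top\mathbf X+\lambda\mathbf I)^{+}\mathbf X^\top$. The $\lambda$-ridge leverage scores are $\ell_i=H_{ii}$.*

We use the standard facts that $\mathbf 0\preceq\mathbf H\preceq\mathbf I$, that $\sum_i\ell_i\le d$, that $\ell_i\le\zeta^2/\lambda$ for $\lambda>0$, and that
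$$\mathbf a^\top(\mathbf I-\mathbf H)\mathbf a=\min_{\mathbf b}\big(\|\mathbf{Xb}-\mathbf a\|^2+\lambda\|\mathbf b\|^2\big).$$

**Theorem 6** (Matrix Chernoff [21]). *Let $\mathbf Y$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, and let $s=\lambda_{\min}(\mathbb E\mathbf Y)$. Then $\Pr(\lambda_{\min}(\mathbf Y)\le s/2)\le Ne^{-s/(8R)}$.*

**Theorem 7** (Dual Sudakov [14, Section 3.3]). *Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^d$ and let $\mathbf g$ be standard Gaussian. The Euclidean ball of radius $R$ can be covered by at most $\exp(CR^2(\mathbb E\|\mathbf g\|_*)^2)$ translates of the unit ball of $\|\cdot\|_*$.*

Besides the scalar Chernoff and Hoeffding bounds, we use two inequalities from [5].

- *Bounded differences.* If $Y$ is a function of independent variables and changes by at most $c_i$ with the $i$-th one, then $\Pr(Y>\mathbb EY+s)\le\exp(-2s^2/\sum_ic_i^2)$.
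- *Efron-Stein.* If $\mathbf z^j$ is $\mathbf z$ with entry $j$ negated, then $\operatorname{Var}G(\mathbf z)\le\frac14\sum_j\mathbb E(G(\mathbf z)-G(\mathbf z^j))^2$.

## 4 Average Treatment Effect Estimation

In this section, $\Lambda=C_0\log(2n)$ for a sufficiently large absolute constant $C_0$, and $\lambda=\Lambda\zeta^2$.

---
**Algorithm 1:** ATE estimation with trimmed regression and clipped cross adjustment

1. **Input:** $\mathbf X$, and either an integer $k\ge1$ or a bound $T>0$.
2. If $k$ is given, set $\operatorname{pen}(j)=0$ for $j\le k$ and $\operatorname{pen}(j)=\infty$ otherwise. If $T$ is given, set $\operatorname{pen}(j)=20j^2T^2$.
3. Draw $\mathbf z$ and observe $\mathbf v$. Independently, put each unit in one of three folds uniformly at random.
4. For each of the three cyclic orderings $(A,B,I)$ of the folds, perform steps 5–7.
5. Let $(\widehat{\mathbf b},\widehat S)$ minimize $\|(\mathbf v-\mathbf{Xb})_{A\setminus S}\|^2+\lambda\|\mathbf b\|^2+\operatorname{pen}(|S|)$ over $\mathbf b\in\mathbb R^d$ and $S\subseteq A$.
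6. Let $\mathbf w=(\mathbf v-\mathbf X\widehat{\mathbf b})_B$. If $k$ is given, set $\theta=|\mathbf w|_{(52k)}$. If $T$ is given, set $\theta=2T\sqrt q$, where $q$ is the least positive integer with $|\mathbf w|_{(q)}\le2T\sqrt q$.
7. Set $\sigma_I=\sum_{i\in I}z_i\,\psi_\theta(v_i-\mathbf x_i^\top\widehat{\mathbf b})$.
8. Return $\widehat\tau=\frac1n\sum_I\sigma_I$.
---

### 4.1 Trimmed Subspace Embedding

**Lemma 8** (Trimmed embedding). *Let $A$ contain each unit independently with probability $1/3$. With probability at least $1-1/n$, for all integers $m\ge1$ and all $\mathbf u\in\mathbb R^d$,*
$$\operatorname{tail}_{12m}(\mathbf{Xu})\le74\big(\operatorname{tail}_m(\mathbf X_A\mathbf u)^2+\lambda\|\mathbf u\|^2\big)^{1/2}.$$

*Proof.* We begin with the untrimmed statement. Restrict to the row space of $\mathbf X$, which has dimension at most $n$, and let $\mathbf G=\mathbf X^\top\mathbf X+\lambda\mathbf I$. The matrix $\mathbf G^{-1/2}(\mathbf X_A^\top\mathbf X_A+\frac\lambda3\mathbf I)\mathbf G^{-1/2}$ has mean $\mathbf I/3$. Once its deterministic part is split into small pieces, it is a sum of independent positive semidefinite matrices of norm at most $1/\Lambda$. By Theorem 6, except with probability $ne^{-\Lambda/24}$,
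$$\|\mathbf{Xu}\|^2\le6\big(\|\mathbf X_A\mathbf u\|^2+\lambda\|\mathbf u\|^2\big)\quad\text{for all }\mathbf u. \tag{3}$$
Since $\|\mathbf X_A\mathbf u\|^2\le\operatorname{tail}_m(\mathbf X_A\mathbf u)^2+m\zeta^2\|\mathbf u\|^2$, this settles the case $m\le\Lambda$. The case $m>n$ is trivial.

Fix $\Lambda<m\le n$. By homogeneity, it suffices to show that $\operatorname{tail}_{12m}(\mathbf{Xu})\le74\sqrt m$ whenever
$$\operatorname{tail}_m(\mathbf X_A\mathbf u)^2+\lambda\|\mathbf u\|^2\le m. \tag{4}$$

*A cover by convex cells.* Vectors satisfying (4) lie in the ball of radius $R=\sqrt{m/\lambda}$. We have $\mathbb E\|\mathbf{Xg}\|_\infty\le\zeta\sqrt{2\log(2n)}$. For large $C_0$, Theorem 7 therefore covers this ball by at most $e^{m/4}$ nonempty cells
$$\mathcal C=\{\mathbf u:\|\mathbf u\|\le R,\ \|\mathbf X(\mathbf u-\mathbf u_0)\|_\infty\le1\}.$$
The cells do not depend on $A$.

For each cell, let $U=\{i:|\mathbf x_i^\top\mathbf u_0|>2\}$. Every $\mathbf u\in\mathcal C$ has $|\mathbf x_i^\top\mathbf u|>1$ on $U$ and $|\mathbf x_i^\top\mathbf u|\le3$ off $U$. Let $\mathbf u_*$ minimize $\|(\mathbf{Xu})_{U^c}\|$ over $\mathcal C$, and let $\mathbf a$ be $\mathbf{Xu}_*$ with its entries in $U$ set to zero. Since $\mathcal C$ is convex, first-order optimality gives
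$$\mathbf a^\top\mathbf{Xu}\ge\|\mathbf a\|^2\quad\text{for all }\mathbf u\in\mathcal C. \tag{5}$$

*Two events for each cell.* We require that

(i) $|U|\le12m$ or $|U\cap A|>2m$, and

(ii) $Y:=\sup_{\mathbf u\in\mathcal C}\sum_i\big(\tfrac13-\mathbf 1\{i\in A\}\big)a_i\,\mathbf x_i^\top\mathbf u\le3\sqrt m\,\|\mathbf a\|$.

By the Chernoff bound, (i) fails with probability at most $e^{-m/2}$. For (ii), independence gives
$$\mathbb EY\le R\,\mathbb E\Big\|\sum_i\big(\tfrac13-\mathbf 1\{i\in A\}\big)a_i\mathbf x_i\Big\|\le R\zeta\|\mathbf a\|\le\sqrt m\,\|\mathbf a\|.$$
Changing whether $i\in A$ changes $Y$ by at most $3|a_i|$. By bounded differences, (ii) fails with probability at most $e^{-8m/9}$. Summing over all cells and all $m$, and including (3), the total failure probability is at most $2ne^{-\Lambda/4}+ne^{-\Lambda/24}\le1/n$.

*The bound on the good event.* Let $\mathbf u$ satisfy (4) and lie in $\mathcal C$. By (4), at most $2m$ entries of $\mathbf X_A\mathbf u$ exceed $1$ in absolute value. Hence $|U\cap A|\le2m$, and (i) gives $|U|\le12m$. Entries off $U$ are at most $3$ in absolute value, so (4) also gives $\|(\mathbf{Xu})_{A\setminus U}\|^2\le10m$. By (5) and (ii),
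$$\tfrac13\|\mathbf a\|^2\le\sum_{i\in A}a_i\,\mathbf x_i^\top\mathbf u+Y\le(\sqrt{10}+3)\sqrt m\,\|\mathbf a\|,$$
and so $\|\mathbf a\|\le19\sqrt m$.

The vector $\mathbf u'=\mathbf u-\mathbf u_*$ has $\|\mathbf{Xu}'\|_\infty\le2$ and $\lambda\|\mathbf u'\|^2\le4m$. Treating $A\cap U$ and $A\setminus U$ separately,
$$\|\mathbf X_A\mathbf u'\|^2\le8m+(\sqrt{10}+19)^2m\le500m.$$
Now (3) gives $\|\mathbf{Xu}'\|\le55\sqrt m$. Therefore
$$\operatorname{tail}_{12m}(\mathbf{Xu})\le\|(\mathbf{Xu})_{U^c}\|\le\|\mathbf a\|+\|\mathbf{Xu}'\|\le74\sqrt m.\qquad\square$$

### 4.2 Trimmed Random Vector Regression

We treat both parts of Theorem 1 together. In part (a), $k$ is the input and we set $T=\|\mathbf t\|_\infty$. In part (b), $T$ is the input and $k\ge1$ is arbitrary. Fix any $\mathbf b$ and any set $S$ with $|S|\le k$, and put
$$\mathbf r=\boldsymbol\mu-\mathbf{Xb},\qquad L=\|\mathbf r_{S^c}\|^2+\lambda\|\mathbf b\|^2,\qquad\Psi=L+(d+k^2)T^2 .$$

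**Lemma 9** (Error of the trimmed fit). *Let $(\widehat{\mathbf b},\widehat S)$ be computed in step 5. Put $\mathbf e=\boldsymbol\mu-\mathbf X\widehat{\mathbf b}$ and $m=k+|\widehat S|$. Then*
$$\mathbb E\big[\operatorname{tail}_{13m}(\mathbf e)^2+m^2T^2\big]\lesssim\Psi .$$

*Proof.* Write $\widehat k=|\widehat S|$ and $\mathbf u=\widehat{\mathbf b}-\mathbf b$. Let $W=(A\cap S)\cup\widehat S$ and $J=A\setminus W$, and define
$$M^2=\|\mathbf X_J\mathbf u\|^2+\lambda\|\mathbf u\|^2.$$
Compare the objective at $(\widehat{\mathbf b},\widehat S)$ with its value at $(\mathbf b,A\cap S)$, keeping only the rows in $J$ in the former. Since $A\setminus S=J\cup(\widehat S\setminus S)$, expanding the squares gives
$$\begin{aligned}M^2+\operatorname{pen}(\widehat k)&\le2\big(\mathbf r_J^\top\mathbf X_J\mathbf u-\lambda\mathbf b^\top\mathbf u\big)+2\boldsymbol\xi_J^\top\mathbf X_J\mathbf u+\|(\mathbf r+\boldsymbol\xi)_{\widehat S\setminus S}\|^2+\operatorname{pen}(k)\\&\le2M\sqrt L+2\boldsymbol\xi_J^\top\mathbf X_J\mathbf u+2L+2\widehat kT^2+\operatorname{pen}(k).\end{aligned} \tag{6}$$

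The set $J$ depends on $\boldsymbol\xi$, so we compare with the regression on all of $A$. Let $\boldsymbol\beta=(\mathbf X_A^\top\mathbf X_A+\lambda\mathbf I)^{-1}\mathbf X_A^\top\boldsymbol\xi_A$. Its normal equations can be written as
$$\mathbf X_J^\top\boldsymbol\xi_J=(\mathbf X_J^\top\mathbf X_J+\lambda\mathbf I)\boldsymbol\beta+\mathbf X_W^\top(\mathbf X_W\boldsymbol\beta-\boldsymbol\xi_W).$$
Take the inner product with $\mathbf u$. Use Cauchy-Schwarz on the first term, and $|\mathbf x_i^\top\mathbf u|\le\zeta\|\mathbf u\|\le M$ on the second. Since $|W|\le m$,
$$\boldsymbol\xi_J^\top\mathbf X_J\mathbf u\le M(Z+2mT),\qquad Z:=\big(\|\mathbf X_A\boldsymbol\beta\|^2+\lambda\|\boldsymbol\beta\|^2\big)^{1/2}+\sum_{i\in A}\big(|\mathbf x_i^\top\boldsymbol\beta|-T\big)_+. \tag{7}$$

Condition on $A$, and let $\mathbf H'$ be the matrix of Definition 5 for $\mathbf X_A$. The square of the first term of $Z$ equals $\boldsymbol\xi_A^\top\mathbf H'\boldsymbol\xi_A$, which has mean at most $dT^2$. Each $\mathbf x_i^\top\boldsymbol\beta=(\mathbf H'\boldsymbol\xi_A)_i$ is a Rademacher sum whose squared coefficients total at most $T^2/\Lambda$. Its absolute value is always at most $T\sqrt n$, and exceeds $T$ with probability at most $2e^{-\Lambda/2}$. The second term of $Z$ thus has second moment at most $2n^4e^{-\Lambda/2}T^2\le T^2$. Hence $\mathbb E[Z^2\mid A]\le4dT^2$.

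Insert (7) into (6), and apply $2Mx\le M^2/4+4x^2$ with $x=\sqrt L+Z+2kT$ and with $x=2\widehat kT$. This gives
$$\tfrac12M^2+\operatorname{pen}(\widehat k)\le4(\sqrt L+Z+2kT)^2+2L+18\widehat k^2T^2+\operatorname{pen}(k).$$
In part (a), $\widehat k\le k$. In part (b), $\operatorname{pen}(\widehat k)=20\widehat k^2T^2$. In both cases $M^2+\widehat k^2T^2\lesssim L+Z^2+k^2T^2$, and so for every $A$,
$$\mathbb E\big[M^2+m^2T^2\mid A\big]\lesssim\Psi. \tag{8}$$

Finally, $\mathbf e=\mathbf r-\mathbf{Xu}$, so (2) gives $\operatorname{tail}_{13m}(\mathbf e)\le\sqrt L+\operatorname{tail}_{12m}(\mathbf{Xu})$. We also have $\operatorname{tail}_m(\mathbf X_A\mathbf u)\le\|\mathbf X_J\mathbf u\|$. On the event of Lemma 8, therefore, $\operatorname{tail}_{12m}(\mathbf{Xu})\le74M$. Off that event we use $\|\mathbf{Xu}\|^2\le nM^2$. The event depends only on $A$ and fails with probability at most $1/n$, so (8) completes the proof. $\square$

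### 4.3 Clipped Cross Adjustment

*Proof of Theorem 1.* It suffices to show, for one ordering $(A,B,I)$, that
$$\mathbb E\Big(\sigma_I-\sum_{i\in I}t_i\Big)^2\lesssim\Psi. \tag{9}$$
We can then add the three folds and minimize over $\mathbf b$ and $S$, and also over $k$ in part (b).

*The clipping level.* We claim there is a positive integer $j$, determined by $(A,\mathbf z_A)$, such that $V:=\operatorname{tail}_j(\mathbf e)^2+j^2T^2$ satisfies
$$\theta\ge|\mathbf w|_{(2j)},\qquad j\theta^2\le8V,\qquad\mathbb EV\lesssim\Psi. \tag{10}$$
Since $\mathbf w=(\mathbf e+\boldsymbol\xi)_B$, (2) gives $|\mathbf w|_{(2j)}\le T+\operatorname{tail}_j(\mathbf e)/\sqrt j$ for every $j$.

In part (a), take $j=26k\ge13m$. Then $\theta=|\mathbf w|_{(2j)}$, and (10) follows from Lemma 9.

In part (b), let $j$ be the least positive integer with $\operatorname{tail}_j(\mathbf e)\le jT$. Then $jT\le14mT+\operatorname{tail}_{13m}(\mathbf e)$, so Lemma 9 gives $\mathbb EV\lesssim\Psi$. Moreover $|\mathbf w|_{(2j)}\le2T\sqrt{2j}$, so $q\le2j$ in step 6. Thus $\theta\ge|\mathbf w|_{(q)}\ge|\mathbf w|_{(2j)}$ and $\theta^2\le8jT^2$. This proves (10).

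*Bias and variance.* For $i\in I$, we have $z_i\psi_\theta(e_i+z_it_i)-t_i=z_ia_i+c_i$, where
$$a_i=\frac{\psi_\theta(e_i+t_i)+\psi_\theta(e_i-t_i)}2,\qquad c_i=\frac{\psi_\theta(e_i+t_i)-\psi_\theta(e_i-t_i)}2-t_i .$$
The function $\psi_\theta$ is odd, nondecreasing and 1-Lipschitz. Hence $|a_i|\le\min\{|e_i|,\theta\}$ and $|c_i|\le T$. Also, $c_i=0$ unless $|e_i|+|t_i|>\theta$. Let $N$ count the units outside $A$ with $|e_i|+|t_i|>\theta$. Given the folds, $\mathbf z_A$ and $\mathbf z_B$, the signs in $I$ are still independent and uniform. The conditional second moment in (9) is therefore
$$\sum_{i\in I}a_i^2+\Big(\sum_{i\in I}c_i\Big)^2\le\operatorname{tail}_j(\mathbf e)^2+j\theta^2+T^2N^2\le9V+T^2N^2. \tag{11}$$

*The number of clipped units.* Now condition only on $(A,\mathbf z_A)$. List the units outside $A$ in nonincreasing order of $|e_i|+|t_i|$. For each, fix a sign $s_i$ with $|e_i+s_it_i|=|e_i|+|t_i|$. Call $i$ a success if $i\in B$ and $z_i=s_i$. Successes are independent and have probability $1/4$.

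Extend the list by independent dummy trials, and let $N'$ be the position of success number $2j$. If a real unit $i$ occupies this position, then $\theta\ge|\mathbf w|_{(2j)}\ge|e_i|+|t_i|$, so $N<N'$. Otherwise $N<N'$ holds trivially. The variable $N'$ is a sum of $2j$ independent geometric variables with mean $4$ and variance $12$. Hence $\mathbb E[N^2\mid A,\mathbf z_A]\le88j^2$.

The expectation of (11) is thus at most $97\,\mathbb EV\lesssim\Psi$, which proves (9). $\square$

*Proof of Corollary 2.* Let $\chi$ be an independent Bernoulli variable with mean $\delta$, and return $\widehat\tau+\frac\chi\delta(\widehat\tau_{\rm HT}-\widehat\tau)$. Its mean is $\mathbb E\widehat\tau_{\rm HT}=\tau$. It equals $\widehat\tau$ on the event $\mathcal E=\{\chi=0\}$, which is independent of $\widehat\tau$. $\square$

## 5 Conclusion

We showed that the error of regression adjustment in a finite population can be governed by a trimmed linear fit. Deleting $k$ residuals costs order $k^2\|\mathbf t\|_\infty^2/n^2$, and no design or estimator has a better trade-off.

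Two limitations remain. Theorem 1 has an unspecified constant and takes exponential time in general. Theorem 3 has leading constant $1+\epsilon$ and is efficient, but its worst-case ridge penalty grows linearly in $k$. We do not know whether a logarithmic penalty is attainable in polynomial time. We have not evaluated the estimators empirically.

## References

[1] A. Abadie, M. Ghadiri, A. Jadbabaie, M. JafariNodeh. Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236, 2025.

[2] P. M. Aronow, P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

[3] S. Athey, P. Bickel, A. Chen, G. Imbens, M. Pollmann. Semi-parametric estimation of treatment effects in randomised experiments. *JRSS B*, 2023.

[4] K. Bhatia, P. Jain, P. Kamalaruban, P. Kar. Consistent robust regression. *NeurIPS*, 2017.

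[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] K. Clarkson, R. Wang, D. Woodruff. Dimensionality reduction for Tukey regression. *ICML*, 2019.

[7] C. de Chaisemartin. Trading-off bias and variance in stratified experiments and in matching studies, under a boundedness condition on the magnitude of the treatment effect. Preprint, 2021.

[8] D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

[9] M. Ghadiri, D. Arbour, T. Mai, C. Musco, A. Rao. Finite population regression adjustment and non-asymptotic guarantees for treatment effect estimation. *NeurIPS*, 2023.

[10] A. Ghosh, N. Deb, B. Karmakar, B. Sen. Efficiency and robustness of Rosenbaum's regression (un)-adjusted rank-based estimator in randomized experiments. Preprint, 2021.

[11] V. Godambe, V. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics*, 1965.

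[12] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram-Schmidt walk design. *JASA*, 2024.

[13] P. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] W. Lin. Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics*, 2013.

[16] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 2021.

[17] P. Rosenbaum. Covariance adjustment in randomized experiments and observational studies. *Statistical Science*, 2002.

[18] P. Rousseeuw. Least median of squares regression. *JASA*, 1984.

[19] Y. She, A. Owen. Outlier detection using nonconvex penalized regression. *JASA*, 2011.

[20] F. Su, W. Mou, P. Ding, M. Wainwright. A decorrelation method for general regression adjustment in randomized experiments. arXiv:2311.10076, 2023.

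[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[22] E. Wu, J. Gagnon-Bartsch. The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review*, 2018.

## A Efficient ATE Estimation

Let $k,\epsilon,K,\lambda$ be as in Theorem 3, and put $T=\|\mathbf t\|_\infty$ and $\nu=\epsilon/40$. Let $\mathbf Q=\mathbf I-\mathbf H$ and $\mathbf D=\operatorname{diag}(1-\ell_i)$. Let $\mathbf H^\circ$ be $\mathbf H$ with its diagonal set to zero, so that $\mathbf Q=\mathbf D-\mathbf H^\circ$. Since $H_{ij}^2\le\ell_i\ell_j$,
$$\|\mathbf H_{U,V}\|\le\nu\quad\text{whenever }|U|,|V|\le4K. \tag{12}$$

For $\mathbf a\in\mathbb R^n$, let $U(\mathbf a)$ index its $\min\{2K,n\}$ largest absolute entries, and define
$$\theta(\mathbf a)=\frac1K\sum_{j=K+1}^{2K}|\mathbf a|_{(j)},\qquad\Phi(\mathbf a)=\mathbf a-\psi_{\theta(\mathbf a)}(\mathbf a).$$
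The vector $\Phi(\mathbf a)$ is supported on $U(\mathbf a)$.

---
**Algorithm 2:** ATE estimation with iteratively clipped residuals

1. **Input:** $\mathbf X$, $k$, $\epsilon$, $\lambda$.
2. Draw $\mathbf z$ and observe $\mathbf v$.
3. Compute the fixed point $\mathbf o$ of $\mathbf o\mapsto\Phi(\mathbf{Qv}+\mathbf{Ho})$ by iterating from $\mathbf 0$.
4. Return $\widehat\tau=\frac1n\mathbf z^\top\mathbf D^{-1}\mathbf Q(\mathbf v-\mathbf o)$.
---

With $\mathbf o=\mathbf 0$, step 4 is the LOORA estimator of [1].

**Lemma 10.** *For any $\mathbf a,\mathbf a'$ and $U=U(\mathbf a)\cup U(\mathbf a')$, we have $\|\Phi(\mathbf a)-\Phi(\mathbf a')\|\le\frac52\|(\mathbf a-\mathbf a')_U\|$.*

*Proof.* Write $\theta,\theta'$ for the two thresholds, and assume $\theta\le\theta'$. Restricting either vector to $U$ preserves its top $2K$ order statistics. Sorting absolute values does not increase Euclidean distance, so $\theta'-\theta\le\|(\mathbf a-\mathbf a')_U\|/\sqrt K$.

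Let $\mathbf c=\mathbf a-\psi_{\theta'}(\mathbf a)$. The vector $\Phi(\mathbf a)-\mathbf c$ has at most $2K$ nonzero entries, each of size at most $\theta'-\theta$. The vector $\mathbf c-\Phi(\mathbf a')$ is supported on $U$, with entries of size at most $|a_i-a_i'|$. The triangle inequality gives the constant $\sqrt2+1\le\frac52$. $\square$

By Lemma 10 and (12), the map in step 3 contracts the closed set of $2K$-sparse vectors by the factor $\frac52\nu\le\frac1{16}$. The fixed point therefore exists and is unique. Each iteration costs one ridge regression and one sort, and divides the distance to the fixed point by at least $16$.

*Proof of Theorem 3.* Define
$$\mathbf e=\mathbf{Qv}+\mathbf{Ho},\qquad\mathbf u=\mathbf e-\mathbf o=\mathbf Q(\mathbf v-\mathbf o)=\psi_{\theta(\mathbf e)}(\mathbf e),\qquad\mathbf w=\mathbf D^{-1}\mathbf z.$$
Then $G:=n(\widehat\tau-\tau)=\mathbf z^\top\mathbf g$, where
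$$\mathbf g=\mathbf D^{-1}\mathbf u-\boldsymbol\xi=\mathbf D^{-1}(\mathbf Q\boldsymbol\mu-\mathbf H^\circ\boldsymbol\xi-\mathbf{Qo}). \tag{13}$$
A superscript $j$ will mean evaluation at $\mathbf z^j$ instead of $\mathbf z$.

*Stability.* Let $q_j=\sum_{i\in U(\mathbf e)}Q_{ij}^2$. For every $\mathbf z$, we have $\sum_jq_j\le2K$. Negating $z_j$ changes only $v_j$, by at most $2T$. Lemma 10 and (12) give
$$\|\mathbf o-\mathbf o^j\|\le\tfrac52\Big(2T\sqrt{q_j+q_j^j}+\nu\|\mathbf o-\mathbf o^j\|\Big),$$
and hence
$$\|\mathbf o-\mathbf o^j\|\le6T\sqrt{q_j+q_j^j}. \tag{14}$$

*Bias.* The first two terms of (13) contribute nothing to $\mathbb EG$. The vector $\mathbf o-\mathbf o^j$ is supported on $U(\mathbf e)\cup U(\mathbf e^j)$. By Cauchy-Schwarz and (14),
$$\big|\mathbb E[z_j(\mathbf{Qo})_j]\big|=\tfrac12\big|\mathbb E[z_j(\mathbf Q(\mathbf o-\mathbf o^j))_j]\big|\le3T\,\mathbb E[q_j+q_j^j]=6T\,\mathbb Eq_j .$$
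Therefore $|\mathbb EG|\le12KT/(1-\nu)\le13KT$.

*Variance.* From (13),
$$G-G^j=2z_jg_j^j-2\xi_j(\mathbf H^\circ\mathbf w)_j-(\mathbf{Qw})^\top(\mathbf o-\mathbf o^j).$$
Let $\Gamma=\max_{|U|\le4K}\|(\mathbf{Qw})_U\|$. The Efron-Stein inequality, the triangle inequality and (14) give
$$\sqrt{\operatorname{Var}G}\le\sqrt{\mathbb E\|\mathbf g\|^2}+T\sqrt{\mathbb E\|\mathbf H^\circ\mathbf w\|^2}+3T\Big(\sum_j\mathbb E\big[\Gamma^2(q_j+q_j^j)\big]\Big)^{1/2}. \tag{15}$$
Here $\mathbb E\|\mathbf H^\circ\mathbf w\|^2\lesssim\|\mathbf H\|_F^2\le d$. Negating one sign changes $\Gamma$ by at most $3$. Substituting $\mathbf z^j$ for $\mathbf z$ in the terms containing $q_j^j$ thus bounds the last sum by $4K\,\mathbb E(\Gamma+3)^2$.

Since $x^2\le1+x^4$, we have $\Gamma^2\lesssim K+\sum_i(\mathbf{Hw})_i^4$. Each $(\mathbf{Hw})_i$ is a Rademacher sum of variance at most $\ell_i/(1-\nu)^2$, so $\mathbb E(\mathbf{Hw})_i^4\lesssim\ell_i^2$. All but the $4K$ largest leverage scores are at most $\nu/(4K)$, so $\sum_i\ell_i^2\le\nu^2+\nu d/(4K)$. Hence $\mathbb E\Gamma^2\lesssim K+d/K$, and (15) becomes
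$$\sqrt{\operatorname{Var}G}\le\sqrt{\mathbb E\|\mathbf g\|^2}+CT\sqrt{d+K^2}. \tag{16}$$

*The size of $\mathbf g$.* Fix $\mathbf b$ and $S$ with $|S|\le k$. Let $\mathbf r=\boldsymbol\mu-\mathbf{Xb}$ and $L=\|\mathbf r_{S^c}\|^2+\lambda\|\mathbf b\|^2$. Let $\mathbf o_*$ equal $\mathbf r$ on $S$ and zero elsewhere, and put
$$\boldsymbol\mu_*=\boldsymbol\mu-\mathbf o_*,\qquad\mathbf s=\mathbf o-\mathbf o_*,\qquad\mathbf p=\mathbf Q\boldsymbol\mu_*+\mathbf{Hs}-\mathbf H\boldsymbol\xi .$$
Then $\boldsymbol\mu_*^\top\mathbf Q\boldsymbol\mu_*\le L$ and $\mathbf e=\mathbf o_*+\mathbf p+\boldsymbol\xi$. By (2),
$$\theta(\mathbf e)\le|\mathbf e|_{(K+1)}\le T+\|\mathbf p\|/\sqrt{K+1-k}.$$
It follows that
$$|u_i-\xi_i|\le\begin{cases}2T+\|\mathbf p\|/\sqrt{K+1-k},&i\in S,\\2T+|p_i|,&i\in U(\mathbf e)\setminus S,\\|p_i|,&\text{otherwise.}\end{cases}$$
With $\gamma^2=(K+1)/(K+1-k)\le1/(1-\epsilon/8)$, we obtain
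$$\|\mathbf u-\boldsymbol\xi\|\le\gamma\|\mathbf p\|+2T\sqrt{3K}. \tag{17}$$
Since $\mathbf s=\mathbf p-(\mathbf u-\boldsymbol\xi)$, this also gives $\|\mathbf s\|\le(1+\gamma)\|\mathbf p\|+2T\sqrt{3K}$.

The vector $\mathbf s$ is $4K$-sparse. Convexity of the square in an eigenbasis of $\mathbf H$, followed by (12), yields
$$\|\mathbf Q\boldsymbol\mu_*+\mathbf{Hs}\|^2\le\boldsymbol\mu_*^\top\mathbf Q\boldsymbol\mu_*+\mathbf s^\top\mathbf{Hs}\le L+\nu\|\mathbf s\|^2 .$$
Let $\eta=\sqrt{\epsilon/8}$, so that $\nu(1+\gamma)^2\le\eta^2$. Then
$$\|\mathbf p\|-\sqrt{L+\eta^2\|\mathbf p\|^2}\le2T\sqrt{3K}+\|\mathbf H\boldsymbol\xi\|.$$
As a function of $\|\mathbf p\|$, the left side has slope at least $1-\eta\ge\frac12$ and vanishes at $\sqrt{L/(1-\eta^2)}$. Hence
$$\|\mathbf p\|\le\sqrt{L/(1-\epsilon/8)}+4T\sqrt{3K}+2\|\mathbf H\boldsymbol\xi\|. \tag{18}$$

We have $g_i=(u_i-\xi_i+\ell_i\xi_i)/(1-\ell_i)$, together with $\sum_i\ell_i^2\xi_i^2\le dT^2$ and $\mathbb E\|\mathbf H\boldsymbol\xi\|^2\le dT^2$. Combining these with (16), (17) and (18),
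$$\sqrt{\operatorname{Var}G}\le\frac{\sqrt L}{(1-\epsilon/8)(1-\epsilon/40)}+CT\sqrt{d+K^2}\le\sqrt{(1+\epsilon/2)L}+CT\sqrt{d+K^2}.$$
Square this using $(x+y)^2\le(1+\epsilon/3)x^2+(1+3/\epsilon)y^2$ and $(1+\epsilon/2)(1+\epsilon/3)\le1+\epsilon$. Adding the squared bias and minimizing over $\mathbf b$ and $S$ proves the theorem. $\square$

## B Lower Bounds

Parts (a) and (b) use Le Cam's two-point method. Part (c) is in the spirit of Godambe and Joshi [11].

The *affinity* of two densities $f,f'$ is $\int\sqrt{ff'}$. It is multiplicative over independent coordinates, and affinity $\alpha$ implies total variation distance at most $\sqrt{1-\alpha^2}$. In particular, affinity at least $0.95$ implies distance at most $1/3$.

Let $\omega_1,\dots,\omega_n$ be independent with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. We have
$$\int\big(\sqrt{f(x-s)}-\sqrt{f(x)}\big)^2dx\le s^2\int\Big(\frac{d}{dx}\sqrt{f(x)}\Big)^2dx=\frac{\pi^2s^2}4 .$$
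The laws of $\omega_i$ and $\omega_i+s$ thus have affinity at least $1-\pi^2s^2/8$.

*Proof of Theorem 4(a).* Let $R=\sqrt{F(\boldsymbol\rho,T)}$, which we may assume is positive. Let $k$ count the indices with $\rho_i^2>TR$. Then
$$\sum_i\min\{T,\rho_i^2/R\}=kT+\operatorname{tail}_k(\boldsymbol\rho)^2/R\ge R.$$
The inequality is clear if $kT\ge R$, and otherwise follows from $kT\ge k^2T^2/R$. We can therefore choose $0\le s_i\le\min\{T,\rho_i^2/R\}$ with $\sum_is_i=R$. Omitting indices with $\rho_i=0$, we have $\sum_is_i^2/\rho_i^2\le1$. In particular, $s_i\le\rho_i$.

Consider two hypotheses, indexed by $h\in\{0,1\}$:
$$y_i^{(0)}=\rho_i\omega_i/4,\qquad y_i^{(1)}=y_i^{(0)}+hs_i/20 .$$
Both satisfy $|\mu_i|\le\rho_i$ and $\|\mathbf t\|_\infty\le T$, and $n\tau=hR/20$.

Given the past, the design's next choice has the same law under both hypotheses. The outcome of a new unit $i$, in either group, has two laws with affinity at least $\alpha_i=1-\pi^2s_i^2/(200\rho_i^2)$, where $\alpha_i=1$ if $\rho_i=0$. By induction on the number of unobserved units, the two laws of the whole experiment have affinity at least $\prod_i\alpha_i\ge1-\pi^2/200\ge0.95$.

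The events $\{|n\widehat\tau|<R/40\}$ and $\{|n\widehat\tau-R/20|<R/40\}$ are disjoint. Under one hypothesis, therefore, $n|\widehat\tau-\tau|\ge R/40$ with probability at least $1/3$. The same then holds for some fixed value of $\boldsymbol\omega$. $\square$

*Proof of Theorem 4(b).* Let $\mathbf P$ project onto the column space of $\mathbf X$. Draw $\boldsymbol\mu=T\mathbf{Pg}$ with $\mathbf g$ standard Gaussian, and independently draw $\mathbf t=T\boldsymbol\omega$. Given $\mathbf z$, the vector $\boldsymbol\xi$ has the law of $T\boldsymbol\omega$ and is independent of $\boldsymbol\mu$.

Fix $\mathbf z$ with $\mathbf{Pz}\ne\mathbf 0$, and let $\mathbf h=T\mathbf{Pz}/(10\|\mathbf{Pz}\|)$. The shift $(\boldsymbol\mu,\boldsymbol\xi)\mapsto(\boldsymbol\mu-\mathbf h,\boldsymbol\xi+\mathbf h)$ preserves the data $\mathbf v$, and changes $n\tau=\mathbf z^\top\boldsymbol\xi$ by $T\|\mathbf{Pz}\|/10$. So the error $n|\widehat\tau-\tau|$ is at least $T\|\mathbf{Pz}\|/20$ at the original pair or at the shifted pair. The laws of the two pairs have affinity at least $e^{-1/800}(1-\pi^2/800)\ge0.95$. Hence this error occurs with conditional probability at least $1/3$.

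We have $\mathbb E\|\mathbf{Pz}\|^2=d$ and $\mathbb E\|\mathbf{Pz}\|^4\le d^2+2d\le3d^2$. The Paley-Zygmund inequality gives $\Pr(\|\mathbf{Pz}\|^2\ge d/2)\ge1/12$. Thus $n|\widehat\tau-\tau|\ge T\sqrt d/30$ with probability at least $1/36$. By Markov's inequality, $\|\boldsymbol\mu\|^2>100dT^2$ with probability at most $1/100$. Since $\frac1{36}-\frac1{100}\ge\frac1{60}$, some fixed pair $(\boldsymbol\mu,\mathbf t)$ has the stated properties. $\square$

*Proof of Theorem 4(c).* Set all outcomes to zero except $(y_1^{(1)},y_1^{(0)})=(a,a')$, and let $P_{a,a'}$ be the law of the experiment. Split this law according to whether unit $1$ is treated, is a control, or is unobserved. The first part depends only on $a$, the second only on $a'$, and the third on neither. Hence
$$P_{M,M}+P_{0,0}=P_{M,0}+P_{0,M}.$$
By unbiasedness, $\mathbb E\widehat\tau^2\ge M^2/n^2$ under both laws on the right. The same therefore holds under at least one law on the left. Both laws on the left have $\mathbf t=\mathbf 0$ and $\operatorname{tail}_1(\boldsymbol\mu)=0$, and under them $\mathbb E\widehat\tau^2$ is the variance. $\square$
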